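# The Occupancy–Delay Tradeoff of First-Come First-Served Full-duplex Systems with Independent Random Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**

A full-duplex access point saves channel time by holding packets until an up-link and a down-link packet can be sent together. We determine, up to constant factors, how much waiting this requires when interference between terminals forbids some pairs. The model has Poisson arrivals, unit-length packets, and first-come first-served order in each direction. Each pair of opposite packets is compatible independently with probability $0<p<1$. The least band occupancy $\beta^*$ is given by a known limit shape, and we assume $\beta^*<1$. Over all causal strategies, the least mean waiting time at occupancy $\beta^*+\varepsilon$ has order $\varepsilon^{-3/2}$ if the ratio of the two arrival rates is strictly between $p$ and $1/p$. It has order $\varepsilon^{-3/5}$ if the ratio equals $p$ or $1/p$, and it is bounded otherwise. In the first regime both directions must wait this long, and the optimal delay near capacity grows as $(1-\beta^*)^{-3/2}$ instead of the usual $(1-\beta^*)^{-1}$.

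## I. Introduction

Self-interference cancellation lets a radio send and receive in one band [2]. Two packets then occupy the channel for the duration of one, provided that both are available when the transmission begins. Kobayashi, Saruwatari, and Watanabe [1] proposed a buffering time to create such opportunities. They bounded its effect on band occupancy and waiting time under Poisson traffic and first-come first-served order. They also noted that several terminals can be treated as one up-link queue by adding their rates.

That reduction presumes that any two opposite packets can be paired. With several terminals, however, the up-link sender may interfere with the down-link receiver, and protocols such as [3] must select suitable pairs. Buffering then has a second purpose: it shows the scheduler which pairs lie ahead. We ask how long packets must wait, under the best strategy, to bring the occupancy within $\varepsilon$ of its minimum.

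The case in which all pairs are allowed has been studied for two-way relays with network coding [5]–[7], where threshold rules are optimal. Throughput-optimal full-duplex scheduling was studied in [4], and dynamic matching without an order constraint in [8]. In our problem, a schedule is a path in the Bernoulli matching model of last-passage percolation. Its limit shape is due to Seppäläinen [9], and its stationary version and cube-root (Kardar–Parisi–Zhang) fluctuations are known [10]–[12]. Those results concern a path chosen with the whole environment in view. Ma and Karaman [16] showed that a limited sensing range can give nearly optimal reward in last-passage percolation with light-tailed weights. We know of no earlier lower bound of the right order on the resulting loss. A queueing bound must also cover schedulers that vary their lookahead and pay only for its average.

Our contributions, for independent compatibilities and first-come first-served order, are as follows. Here $\rho_{\min}\le\rho_{\max}$ are the two arrival rates, and $\beta^*<1$.

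- If $\rho_{\min}>p\rho_{\max}$, the least mean waiting time at occupancy $\beta^*+\varepsilon$ is $\Theta(\varepsilon^{-3/2})$. A fixed buffering time followed by a shortest schedule attains this order. The lower bound, our main result, holds for every causal strategy with finite waiting times and for each direction separately.
- If $\rho_{\min}<p\rho_{\max}$, occupancy $\beta^*$ is attained with finite waiting time.
- If $\rho_{\min}=p\rho_{\max}$, the least mean waiting time is $\Theta(\varepsilon^{-3/5})$. It is attained by buffering rarely and for a long time.

Section II defines the model. Section III treats band occupancy, and Section IV proves the matching bounds on waiting time. Section V draws consequences for capacity and design, and Section VI concludes.

## II. System Model

Index 1 denotes the down-link and index 2 the up-link. Packets arrive at an initially empty system in independent Poisson processes of rates $\rho_1,\rho_2>0$. Transmissions last one time unit and do not overlap. Each carries the oldest waiting packet of one direction, or the oldest waiting packets of both.

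Down-link packet $i$ and up-link packet $j$ may be sent together only if $\omega(i,j)=1$. The $\omega(i,j)$ are independent Bernoulli variables of mean $p\in(0,1)$, independent of the arrivals. This is the many-terminal limit of a network in which packets belong to uniformly chosen terminals and ordered pairs of terminals are compatible independently. The model of [1] corresponds to $p=1$.

Let $A(t),D(t)\in\mathbb Z^2$ count the packets that have arrived and that have begun transmission by time $t$. Put $Q_k=A_k-D_k$ and $Q=Q_1+Q_2$. Let $N(t)$ count the transmissions begun, and let $\sigma_i$ be the arrival time of down-link packet $i$.

A *strategy* is any rule whose decisions up to time $t$ are determined by the arrivals up to $t$, the $\omega(i,j)$ with $(i,j)\le A(t)$, and an independent random seed. Its band occupancy and mean waiting times, the latter in the form given by Little's law, are

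$$\beta=\limsup_{t\to\infty}\frac{\mathrm E N(t)}t,\qquad W_k=1+\limsup_{t\to\infty}\frac1{\rho_kt}\,\mathrm E\int_0^tQ_k,\qquad W=\max(W_1,W_2).$$

Since $Q(t)\le Q(t')+2\sqrt t+2$ for $t\le t'\le t+\sqrt t$, averaging over $t'$ gives

$$W<\infty\quad\Longrightarrow\quad \mathrm EQ(t)=O(\sqrt t).\tag{1}$$

Extend $\omega$ to $\mathbb Z^2$. A *path* takes horizontal steps $e_1$, vertical steps $e_2$, and diagonal steps $z\to z+e_1+e_2$, the last only when $\omega(z+e_1+e_2)=1$. The process $D$ traces a path, with one step per transmission. *Column $i$* is the line $z_1=i$. Let $T(u,v)$ be the least number of steps from $u$ to $v$, which is infinite unless $u\le v$. Increasing a coordinate of $z\ge0$ by one increases $T(0,z)$ by zero or one.

We use three strategies. Each *releases* transmissions into a first-in first-out queue served by the channel.

1) **Pairing without Buffering Time.** Release each down-link packet on arrival. Attach the oldest unreleased up-link packet if there is one and it is compatible.

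2) **Shortest Schedule with Buffering Time $\tau$.** At each time $k\tau$, release a shortest path from $A((k-1)\tau)$ to $A(k\tau)$. Dynamic programming finds such a path.

3) **Occasional Buffering with Threshold $M$.** Follow Strategy 1 until $M$ up-link packets are unreleased. Then wait for $L=\lceil M^{4/3}\rceil$ down-link packets. Release them with as many up-link packets as possible, at most one of which travels alone. Repeat such batches until no up-link packet is unreleased, and start again.

## III. Band Occupancy

This section identifies the least occupancy and estimates the length of shortest schedules. For $\theta\in\mathbb R$, put

$$\alpha=\frac1{1+\sqrt p\,e^{\theta}},\qquad\gamma=\frac1{1+\sqrt p\,e^{-\theta}},\qquad s=\Big(\frac{e^\theta+\sqrt p}{1+\sqrt p\,e^\theta}\Big)^2,$$

$$\ell(z)=\alpha z_1+\gamma z_2,\qquad\varphi(z)=z_2-sz_1.$$

Then $(1-\alpha)(1-\gamma)=p\alpha\gamma$ and $\partial_\theta\ell(z)=\gamma(1-\gamma)\varphi(z)$. The slope $s$ increases from $p$ to $1/p$ with positive derivative. Hence, for $\rho=(\rho_1,\rho_2)$,

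$$\beta^*:=\sup_\theta\ell_\theta(\rho)=\rho_{\max}+\frac{\big(\sqrt{\rho_{\min}}-\sqrt{p\rho_{\max}}\big)_+^2}{1-p}.\tag{2}$$

This is the limit shape of [9]. If $p<\rho_2/\rho_1<1/p$, the supremum is attained at $s=\rho_2/\rho_1$.

Hats denote quantities at a second parameter $\hat\theta$. Positive constants $c,C$ may change from line to line. In Lemmas 3–5 they depend only on $p$ and on a compact set containing the parameters.

**Lemma 1 (Stationary Potential, cf. [11], [12]):** *For each $\theta$, a random function $H$ on $\mathbb Z^2$ can be constructed jointly with $\omega$ so that the following hold.*

*(a) $H(z)=1+\min H(z')$, the minimum being over the allowed steps $z\to z'$.*

*(b) Give the edge from $z$ to $z+e_k$ the label $H(z)-H(z+e_k)$. Along any finite sequence of rightward and downward edges, the labels are independent Bernoulli variables, of mean $\alpha$ on horizontal edges and $\gamma$ on vertical edges. They are independent of all $\omega(w)$ with $w\le v$ for some vertex $v$ of the sequence.*

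*Proof:* Suppose a unit square has top label $a$, right label $b$, and value $\omega$ at its upper right corner. By (a), its bottom and left labels are $1-b+ab(1-\omega)$ and $1-a+ab(1-\omega)$. This map fixes $(1,0)$ and $(0,1)$, sends $(0,0)$ to $(1,1)$, and sends $(1,1)$ to $(1-\omega,1-\omega)$. It preserves the product law because $(1-\alpha)(1-\gamma)=p\alpha\gamma$.

Put independent labels on the staircase between $z_1+z_2=k-1$ and $z_1+z_2=k$, and fill in the squares below it. Any sequence as in (b) below the staircase is reached by moving the staircase across finitely many squares, each with a fresh $\omega$. This proves (b) there and shows that the laws are consistent in $k$. Kolmogorov's extension theorem completes the construction. ■

We take $(\omega,H)$ independent of the arrivals and the seed. Lemma 1 gives

$$\mathrm E[H(u)-H(v)]=\ell(v-u),\qquad H(u)-H(v)\le T(u,v).\tag{3}$$

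Almost surely, every column to the right of $u$ contains a $v$ for which the inequality is an equality. Indeed, follow minimizing steps in (a). They cannot remain in one column, since $\gamma<1$.

The next proof adapts the argument of [14] for an identity of Rains [13].

**Lemma 2 (Exponential Bound):** *For $z\ge0$ and $0<h\le1$,*

$$\mathrm E\,e^{h[\ell(z)-H(0)+H(z)]}\le2\exp\{h^2|\varphi(z)|+h^3(z_1+z_2)\}.$$

*Proof:* Give the top and right sides of $[0,z]$ independent labels of means $\alpha(\theta')$ and $\gamma(\theta'+h)$, and fill in the rectangle. Then $S=H(0)-H(z)$ is the sum of the top and left labels. Tilting each top label $a$ by $e^{-ha}$ changes its mean to $\alpha(\theta'+h)$. After this tilt, the left labels are independent with mean $\gamma(\theta'+h)$. Multiplying the Bernoulli generating functions gives

$$\mathrm E\,e^{-hS}=\exp\Big(-\int_{\theta'}^{\theta'+h}\ell_t(z)\,dt\Big).$$

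For any boundary labels, $S=\min(S_{\rm top},S_{\rm right})$, where each term minimizes $T(0,u)+H(u)-H(z)$ over $u$ on that side. Each term depends only on $\omega$ and the labels of its own side. Thus, in the model of Lemma 1, the display bounds $\mathrm Ee^{-hS_{\rm top}}$ when $\theta'=\theta$, and $\mathrm Ee^{-hS_{\rm right}}$ when $\theta'=\theta-h$. Add the two bounds and expand $\ell_t$ about $\theta$, using $|\partial_t^2\ell_t(z)|\le z_1+z_2$. ■

We measure a sideways displacement $x$ over $n$ columns by $\Lambda_n(x)=x^2/(n+|x|)$. It satisfies

$$\begin{gathered}\Lambda_{n+n'}(x+x')\le\Lambda_n(x)+\Lambda_{n'}(x'),\qquad\Lambda_n(x+x')\le2\Lambda_n(x)+2\Lambda_n(x'),\\ \Lambda_n(x)\ge\tfrac12\big(n^{-1/3}|x|-n^{1/3}\big)\quad(n\ge1).\end{gathered}\tag{4}$$

Let $(S_x)_{x\in\mathbb Z}$ be a walk with $S_0=0$ and independent centered steps in $[-1,1]$. Hoeffding's lemma and the maximal inequality give $\mathrm P\{\sup_x(|S_x|-\delta|x|)>y\}\le4e^{-2\delta y}$. Therefore, for each $a>0$,

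$$\mathrm E\exp\Big(n^{-1/3}\max_{|x|\le2n^{2/3}}|S_x|\Big)\le C,\qquad\mathrm E\sup_x\big(|S_x|-a\Lambda_n(x)\big)\le C_an^{1/3}.\tag{5}$$

A *window* consists of $\lceil n^{2/3}\rceil$ consecutive points of a column. Let $I$ be the window with lowest point $0$.

**Lemma 3 (Shortest Paths from a Window):** *There is $c_0>0$ such that, for all $n\ge1$, the variables*

$$\Xi=n^{-1/3}\max_{u\in I}\sup_{v_1=n}\big[\ell(v-u)+c_0\Lambda_n(\varphi(v-u))-T(u,v)\big]_+,$$

$$\Upsilon=n^{-1/3}\max_{u\in I}\min_{v_1=n}\big[T(u,v)-\ell(v-u)+c_0\Lambda_n(\varphi(v-u))\big]_+$$

*satisfy $\mathrm Ee^{\Xi/3}\le C$ and $\mathrm E\Upsilon\le C$.*

*Proof:* See Appendix A. ■

Both variables depend only on columns $1,\dots,n$ of $\omega$. The next lemma is a version of [12, Theorem 2.6] that is uniform in the endpoint.

**Lemma 4 (Mean Length of a Shortest Schedule):** *For $z\ge0$ with $z_1=n\ge1$,*

$$\mathrm ET(0,z)\le\ell(z)+Cn^{1/3}+C\Lambda_n(\varphi(z)).$$

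*Proof:* See Appendix B. ■

**Theorem 1 (A Lower Bound on Band Occupancy):** *Every strategy with $W<\infty$ has $\beta\ge\beta^*$.*

*Proof:* Sending the waiting packets singly shows that $N(t)+Q(t)\ge T(0,A(t))$. By (3), the right side has mean at least $t\ell_\theta(\rho)$ for every $\theta$. Apply (1). ■

## IV. Mean Waiting Time

Let $W^*(\varepsilon)$ be the infimum of $W$ over all strategies with $\beta\le\beta^*+\varepsilon$. We determine its order in each of three regimes.

### *A. Balanced Traffic*

Here $p<\rho_2/\rho_1<1/p$. Choose $\theta$ with $s=\rho_2/\rho_1$, so that $\ell(\rho)=\beta^*$. The constants are uniform over compact sets of such $\rho$.

**Theorem 2 (An Upper Bound under Balanced Traffic):** *Let $p<\rho_2/\rho_1<1/p$ and $0<\varepsilon\le1-\beta^*$. With a suitable $\tau$ of order $\varepsilon^{-3/2}$, Strategy 2 has $\beta\le\beta^*+\varepsilon$ and $W\le C\varepsilon^{-3/2}$.*

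*Proof:* The batch durations are independent copies of $S=T(0,z)$, where $z=A(\tau)$. For $\tau\ge1$ we have $\mathrm E\varphi(z)^2\le C\tau$ and $\mathrm P\{z_1<\rho_1\tau/2\}\le C/\tau$. Hence $\mathrm E\Lambda_{z_1}(\varphi(z))\le C$, with $\Lambda_0(x)=|x|$. Lemma 4, which is trivial for $z_1=0$, gives $\mathrm ES\le\beta^*\tau+C_1\tau^{1/3}$ with $C_1\ge1$. Take $\tau=(2C_1/\varepsilon)^{3/2}$. Then $\beta\le\beta^*+\varepsilon/2$ and $\tau-\mathrm ES\ge\varepsilon\tau/2$.

Resampling one column of $\omega$, or changing a coordinate of $z$ by one, changes $S$ by at most one. The Efron–Stein inequality therefore gives $\operatorname{Var}S\le C\tau$. By Kingman's bound [17], a released batch waits on average at most $\operatorname{Var}S/(2(\tau-\mathrm ES))\le C/\varepsilon$. This wait is independent of the contents of the batch. Each packet also waits at most $\tau$ before release and at most $z_1+z_2$ within its batch. Thus $W\le C\tau+C/\varepsilon$. ■

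Batching alone does not indicate the optimal order. For $p=1$ and equal rates, a batch of $n$ packets wastes order $\sqrt n$ transmissions, whereas holding up to $n$ unpaired packets wastes only order one per $n$ packets. We show that no such improvement is possible here.

Call $T(u,v)+H(v)-H(u)\ge0$ the *slack* from $u$ to $v$. The next lemma says that, with probability bounded away from zero, packets that have not yet arrived make every nearly straight continuation a mistake. Changing the boundary law on a segment of length $n^{2/3}$ is a device used for variance lower bounds in [15].

**Lemma 5 (Cost of an Early Decision):** *For $K\ge1$ and $\eta\in(0,1)$, there are $m_0$ and $q>0$ with the following property. Let $m\ge m_0$ be an integer and $n=m^3$. There are an event $\mathcal G$ determined by columns $1,\dots,2n$ of $\omega$ and an event $\mathcal B$ determined by the labels along column $2n$, with $\mathrm P(\mathcal G)\ge1-\eta$ and $\mathrm P(\mathcal B)\ge q$. Almost surely on $\mathcal G\cap\mathcal B$, the slack from $u$ to $v$ is at least $m$ whenever $u\in I$, $v_1=n$, and $|\varphi(v-u)|\le Km^2$.*

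*Proof:* Let $\hat\theta$ have slope $\hat s=s+\kappa/m$, where $\kappa>K$ is chosen below. For large $m$ we have $|\hat\theta-\theta|\le1$, so the constants of Lemma 3 do not depend on $\kappa$. Put $z^0=(2n,\lfloor2n\hat s\rfloor)$ and

$$F(z)=H(z)-H(z^0)+\hat\ell(z-z^0).$$

Here $H$ still has parameter $\theta$. Define

$$\mathcal B=\big\{|F(z^0+xe_2)|\le C_1m+\tfrac{c_0}4\Lambda_{2n}(x)\ \text{ for all }x\in\mathbb Z\big\}.$$

First we bound $\mathrm P(\mathcal B)$. Along column $2n$, the increments of $F$ are $\hat\gamma$ minus the labels, and $|\hat\gamma-\gamma|\le C\kappa/m$. For an integer $b$, let $\hat{\mathrm P}$ change the mean of the $bm^2$ labels on either side of $z^0$ to $\hat\gamma$. Under $\hat{\mathrm P}$, the mean of $F(z^0+xe_2)$ vanishes for $|x|\le bm^2$. For other $x$, its absolute value is at most $C\kappa|x|/m$, whereas $\Lambda_{2n}(x)\ge b|x|/(3m)$ if $m\ge b$. Choose $b=b(\kappa)$ so that this absolute value never exceeds $c_0\Lambda_{2n}(x)/8$.

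By (5), $\hat{\mathrm P}(\mathcal B)\ge1/2$ for a constant $C_1$ independent of $\kappa$. Moreover,

$$\mathrm E\Big(\frac{d\hat{\mathrm P}}{d\mathrm P}\Big)^2=\Big(1+\frac{(\hat\gamma-\gamma)^2}{\gamma(1-\gamma)}\Big)^{2bm^2}\le e^{Cb\kappa^2}.$$

The Cauchy–Schwarz inequality gives $\mathrm P(\mathcal B)\ge q:=e^{-Cb\kappa^2}/4$.

Next, apply Lemma 3 at $\hat\theta$. Let $\Xi$ belong to $I$ and length $n$. Let $\Xi'$ be the sum of its translates over at most $2K+3$ windows of column $n$ that cover all admissible $v$. Let $\Upsilon$ belong to length $2n$, whose window contains $I$. By Markov's inequality,

$$\mathcal G=\{\Xi+\Xi'+2\Upsilon\le CK/\eta\}$$

has probability at least $1-\eta$ for a suitable $C$.

On $\mathcal B$, (4) gives, for $u\in I$ and $z_1=2n$,

$$|F(z)|\le C_2m+\tfrac{c_0}2\Lambda_{2n}(\hat\varphi(z-u)).\tag{6}$$

By (3), $F(u)\le T(u,z)-\hat\ell(z-u)+F(z)$. Taking the minimizer in the definition of $\Upsilon$ yields $F(u)\le(2\Upsilon+C_2)m$.

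Now choose $z$ in column $2n$ with $H(v)=T(v,z)+H(z)$. The slack from $u$ to $v$ equals

$$[T(u,v)-\hat\ell(v-u)]+[T(v,z)-\hat\ell(z-v)]+F(z)-F(u).$$

Bound the brackets by means of $\Xi$ and $\Xi'$, and bound $F(z)$ by (6) and the first inequality of (4). The slack is then at least

$$\tfrac{c_0}2\Lambda_n(\hat\varphi(v-u))-m(\Xi+\Xi'+2\Upsilon+2C_2).$$

Since $\hat\varphi(v-u)=\varphi(v-u)-\kappa m^2$, the first term is at least $c_0m(\kappa-K-1)/4$. A large $\kappa=\kappa(K,\eta)$ makes the whole expression at least $m$ on $\mathcal G$. ■

A scheduler could try to steer toward the rare windows where $\mathcal G$ fails, or to wait longer at chosen moments. The next proof shows that it cannot do either often enough.

**Theorem 3 (A Lower Bound under Balanced Traffic):** *Let $p<\rho_2/\rho_1<1/p$. Every strategy with $W<\infty$ satisfies*

$$\beta-\beta^*\ge c\,\min(W_1,W_2)^{-2/3}.$$

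*Consequently, $W^*(\varepsilon)=\Theta(\varepsilon^{-3/2})$ for $0<\varepsilon\le1-\beta^*$.*

*Proof:* By symmetry, it suffices to prove the bound with $W_1$. Constants $K,\eta$ that do not depend on $m$ or the strategy are fixed below. Let $m$ be the least even integer with $m\ge m_0(K,\eta)$ and $n=m^3\ge128(1+\rho_1W_1)$. Then $m\le CW_1^{1/3}$.

*Total slack.* Fix a large $t$, and put $R=\lfloor A_1(t)/(2n)\rfloor+1$. Extend the path traced by time $t$ to $Z=(2nR,A_2(t))$, using at most $Q(t)+2n$ further steps. For $j<2R$, let $x_j$ be its first point in column $jn$, and put $x_{2R}=Z$. Define

$$\mathcal E=\mathrm E\sum_{j<2R}\big[T(x_j,x_{j+1})-\ell(x_{j+1}-x_j)\big].$$

By (1),

$$\mathcal E\le(\beta-\beta^*)t+o(t).\tag{7}$$

Since $Z$ is independent of $H$, (3) shows that $\mathcal E$ is also the expected sum of the slacks from $x_j$ to $x_{j+1}$. We will prove $\mathcal E\ge qm\,\mathrm ER/2$. We may assume $\mathcal E\le m\,\mathrm ER$.

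*The cost of steering.* Divide each column into windows of heights $[im^2,(i+1)m^2)$, and let $i_j$ index the window containing $x_j$. Put

$$J=m^{-2}\sum_{j<2R}|\varphi(x_{j+1}-x_j)|.$$

Then $i_0=0$ and $\sum_{j<2R-1}|i_{j+1}-i_j-sm|\le J+2R$.

Suppose that variables $Y_{j,i}$ satisfy $\mathrm E[\exp\sum_{j<2R}Y_{j,k_j}\mid\text{arrivals}]\le e^{aR}$ for every fixed sequence $(k_j)$. We claim that, for every $b>0$,

$$\mathrm E\sum_{j<2R}Y_{j,i_j}\le(a+C_b)\,\mathrm ER+b\,\mathrm EJ.\tag{8}$$

Indeed, sum $\exp\{\sum Y_{j,k_j}-b\sum|k_{j+1}-k_j-sm|\}$ over all sequences with $k_0=0$. The conditional mean of this sum is at most $e^{aR}(2/(1-e^{-b}))^{2R}$. One of its terms belongs to $(i_j)$, so Jensen's inequality gives (8).

Let $\Xi_{j,i}$ be the translate of $\Xi$ to window $i$ of column $jn$. Different values of $j$ use disjoint columns of $\omega$. By (4),

$$\mathcal E/m\ge\tfrac{c_0}2(\mathrm EJ-2\,\mathrm ER)-\mathrm E\sum_j\Xi_{j,i_j}.$$

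By (8) with $Y=\Xi/3$ and $b=c_0/12$, the last expectation is at most $C\,\mathrm ER+c_0\mathrm EJ/4$. Hence $\mathrm EJ\le C_3\mathrm ER$ for some $C_3\ge1$.

For $0\le r<R$, *stage $r$* is the part of the path from $x_{2r}$ to $x_{2r+1}$. Call it *straight* if $|\varphi(x_{2r+1}-x_{2r})|\le Km^2$, where $K=8C_3$. On average, at most $\mathrm ER/8$ stages are not straight.

Let $\mathcal G_{r,i}$ and $\mathcal B_{r,i}$ be the events of Lemma 5 translated to window $i$ of column $2nr$. Call stage $r$ *good* if $\mathcal G_{r,i_{2r}}$ holds. Apply (8) with $b=1$, with $Y_{2r+1,i}=0$, and with $Y_{2r,i}=\log(1/\eta)\mathbf 1\{\mathcal G_{r,i}\text{ fails}\}$. Independence across $r$ allows $a=\log2$. The expected number of stages that are not good is thus at most $C\,\mathrm ER/\log(1/\eta)$. Fix $\eta$ so that this is at most $\mathrm ER/8$.

*The cost of waiting.* Call stage $r\le R-2$ *prompt* if $D_1(\sigma_{2n(r+1)})\ge(2r+1)n$. If it is not prompt, then $Q_1\ge n/2$ throughout $[\sigma_{2nr+3n/2},\sigma_{2n(r+1)}]$. These intervals are disjoint. By Chebyshev's inequality, each is shorter than $n/(4\rho_1)$ with probability at most $8/n$, independently of the event $\{r<R\}$.

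For large $t$, we have $\mathrm E\int_0^tQ_1\le\rho_1W_1t$, and also $\mathrm ER\ge\rho_1t/(2n)$. The expected number of stages $r\le R-2$ that are not prompt is therefore at most

$$\frac{8\rho_1^2W_1t}{n^2}+\frac{8\,\mathrm ER}n\le\frac{16(1+\rho_1W_1)}n\,\mathrm ER\le\frac{\mathrm ER}8.$$

*Conclusion.* Let $E_r$ be the event that $r\le R-2$ and stage $r$ is prompt, straight, and good. For large $t$, $\sum_r\mathrm P(E_r)\ge\mathrm ER/2$.

A prompt stage is completed before any column beyond $2n(r+1)$ is seen. Hence $E_r\cap\{i_{2r}=i\}$ is determined by the arrivals, the seed, and the columns of $\omega$ up to $2n(r+1)$. By Lemma 1(b), it is independent of $\mathcal B_{r,i}$. Lemma 5 shows that stage $r$ has expected slack at least $qm\,\mathrm P(E_r)$. All slacks are nonnegative, so

$$\mathcal E\ge\frac{qm\,\mathrm ER}2\ge\frac{q\rho_1t}{4m^2}.$$

Together with (7) and $m\le CW_1^{1/3}$, this proves the bound. Theorem 2 gives the last assertion. ■

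### *B. Strongly Asymmetrical Traffic*

By symmetry, we take the down-link to be the heavier direction from now on.

**Theorem 4 (Least Occupancy at Finite Waiting Time):** *If $\rho_2<p\rho_1$ and $\rho_1<1$, Strategy 1 has $\beta=\beta^*=\rho_1$ and*

$$W_1=1+\frac{\rho_1}{2(1-\rho_1)},\qquad W_2\le1+\frac1{p\rho_1-\rho_2}+\frac{\rho_1^2}{2\rho_2(1-\rho_1)}.$$

*Proof:* The released transmissions form an M/D/1 queue with arrival rate $\rho_1$, and each holds at most one up-link packet. Every down-link arrival tests a fresh $\omega$. The unreleased up-link packets thus form an M/M/1 queue with arrival rate $\rho_2$ and service rate $p\rho_1$. The standard mean queue lengths give the result. ■

### *C. Traffic on the Boundary*

Now $\rho_2=p\rho_1$ and $\beta^*=\rho_1<1$. Constants may depend on $p$ and $\rho_1$. The excess occupancy is the rate of vertical steps, that is, of up-link packets sent alone.

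Let $R_k(z,m)$ be the largest rise of a path from $z$ to column $z_1+m$ with at most $k$ vertical steps. The map $j\mapsto j+\omega(i,j+1)$ is nondecreasing. Therefore the final height $z_2+R_k(z,m)$ is nondecreasing in $z_2$. Also, $R_0$ is attained by the *greedy* path, which steps diagonally when it can and horizontally otherwise.

**Lemma 6 (Gain from Packets Sent Alone):**

*(a) For $L\ge1$, $\mathrm ER_1(0,L)\ge pL+c\sqrt L$. There is also a variable $Z\ge0$ with $\mathrm P(Z>y)\le Ce^{-cy}$ such that*

$$|R_k(0,m)-pm|\le k+Z\sqrt{(k+1)L}\qquad\text{for all }k\ge0,\ m\le L.$$

*(b) For $G\ge4$, put*

$$X(z,m)=\sup_{d\in\mathbb Z,\ k\ge0}\big[\,|R_k(z+de_2,m)-pm|-|d|/8-G(k+1)\big]_+.$$

*Let a filtration reveal the columns after $z_1$ one at a time, each independent of the past. For every finite stopping time $m$, $\mathrm EX(z,m)\le CG^{-3}\,\mathrm Em^2$.*

*Proof:* See Appendix C. ■

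**Theorem 5 (An Upper Bound on the Boundary):** *Let $\rho_2=p\rho_1$ and $\rho_1<1$. For large $M$, Strategy 3 has $\beta\le\beta^*+CM^{-5/3}$ and $W\le CM$.*

*Proof:* The releases form independent cycles. In the first part of a cycle, the number $Y$ of unreleased up-link packets is a symmetric birth–death chain run from $0$ to $M$. This takes mean time $M(M+1)/(2\rho_2)$, and the integral of $Y$ has mean at most $CM^3$.

A batch changes $Y$ to $(Y-\zeta)_+$. Here $\zeta$ is a fresh copy of $R_1(0,L)$ minus the number of up-link arrivals during the batch, which has mean $pL$. Lemma 6(a) gives $\mathrm E\zeta\ge c\sqrt L$ and $\mathrm E\zeta^2\le CL$. Lorden's inequality [18] bounds the mean overshoot of $\sum\zeta$ over $M$ by $\mathrm E\zeta^2/\mathrm E\zeta$. By Wald's identity, the number $\nu$ of batches in a cycle satisfies

$$\mathrm E\nu\le CM/\sqrt L\le CM^{1/3}.$$

Each batch has at most one vertical step, so the renewal–reward theorem gives the bound on $\beta$.

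A batch changes $Y^2$ by at most $-c\sqrt L\,Y+CL$ in conditional mean. The values of $Y$ at the starts of the batches thus have expected sum at most $CM^2/\sqrt L$. During a batch, the number of unreleased packets has an integral of conditional mean at most $CL(Y+L)$. The expected total per cycle is at most $C(M^2\sqrt L+ML^{3/2})\le CM^3$.

It remains to count the released transmissions that are waiting. Put $\delta=(1-\rho_1)/2$. Let $P(t')\le L$ count the unreleased down-link packets just before $t'$, and let $A_1[t',t]$ count the down-link arrivals in $[t',t]$. At most $P(t')+(1+1/L)A_1[t',t]+1$ transmissions are released in this interval. The number waiting at time $t$ is therefore at most

$$1+\sup_{t'\le t}\big\{(1+1/L)A_1[t',t]-(1-\delta)(t-t')\big\}+\sup_{t'\le t}\big\{P(t')-\delta(t-t')\big\}.$$

For large $L$, the process in the first supremum has drift at most $-\delta/2$, so that supremum has bounded mean. The second is at most $L$, and it vanishes except during a batch or within time $L/\delta$ after one. It contributes at most $CL^2\mathrm E\nu\le CM^3$ per cycle. A cycle has mean length at least $cM^2$, so $W\le CM$. ■

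**Theorem 6 (A Lower Bound on the Boundary):** *Let $\rho_2=p\rho_1$ and $\rho_1<1$. Every strategy with $W<\infty$ satisfies $\beta-\beta^*\ge cW^{-5/3}$. Consequently, $W^*(\varepsilon)=\Theta(\varepsilon^{-3/5})$ as $\varepsilon\downarrow0$.*

*Proof:* Put $M=2W$ and $\varepsilon=\beta-\beta^*$, and let $G\ge4$. Let $\mathcal F_i$ be generated by the seed, the arrivals up to $\sigma_{i+1}$, and columns $1,\dots,i$ of $\omega$. Fix a large $t$. Then $\nu=A_1(t)$ is a stopping time.

*Generations.* Put $n_0=0$, and let $n_{r+1}$ be the value of $A_1$ when down-link packet $n_r+1$ begins transmission. These are stopping times. The height $y_r$ at which the path leaves column $n_r$ is known at $n_{r+1}$. Put $m_r=\min(n_{r+1},\nu)-\min(n_r,\nu)$. Let $k_r$ count the vertical steps made in columns $(n_r,n_{r+1}]$ before $\sigma_{\nu+1}$, and let $k_{-1}$ count those in column $0$. Other quantities with negative indices are zero.

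For $n_r\le i<n_{r+1}$ we have $Q(\sigma_{i+1}-)\ge i-n_r$. Since Poisson arrivals see time averages, this and (1) give

$$\mathrm E\sum_{i<\nu}Q(\sigma_{i+1}-)\le(M-1)\rho_1t,\qquad\mathrm E\sum_rm_r^2\le2M\rho_1t,\qquad\mathrm E\sum_rk_r\le\varepsilon t+o(t).\tag{9}$$

*The effect of one generation.* Put $\Gamma_0=0$, and let $\Gamma_{r+1}$ be the height in column $n_{r+1}$ of the greedy path from $(n_r,y_r)$. Put $d_r=y_r-\Gamma_r$ and $X_r=X((n_r,\Gamma_r),m_r)$. Since $\Gamma_r$ is known at $n_r$, Lemma 6(b) applies conditionally and gives

$$\mathrm E\sum_rX_r\le CMt/G^3.\tag{10}$$

Suppose $n_{r+1}\le\nu$, and put $U_r=\Gamma_{r+1}-\Gamma_r-R_0((n_r,\Gamma_r),m_r)$. The definition of $X$ gives

$$U_r\le d_r+|d_r|/8+2G+2X_r,\qquad d_r\le|d_{r-1}|/4+G(k_{r-1}+2)+2X_{r-1}.$$

By monotonicity, $d_r\le0$ implies $U_r\le0$, and $d_r>0$ implies $k_{r-1}\ge1$. Put $\Phi_r=(|d_r|-4G)_+/2$. If $d_r\le0$, then $U_r+\Phi_r\le2X_r$. If $d_r>0$, then $U_r+\Phi_r\le2d_r+2G+2X_r$, and we insert the bound on $d_r$. In both cases,

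$$U_r+\Phi_r-\Phi_{r-1}\le10Gk_{r-1}+4X_{r-1}+2X_r.\tag{11}$$

*A walk that must be confined.* For $n_r\le i<n_{r+1}$, define the adapted process

$$Y_i=A_2(\sigma_{i+1})-\Gamma_r-R_0((n_r,\Gamma_r),i-n_r)-\Phi_{r-1}.$$

The increment $Y_{i+1}-Y_i$ equals a variable $\zeta_{i+1}$, less the left side of (11) when $i+1=n_{r+1}$. Here $\zeta_{i+1}$ is the number of up-link arrivals in $(\sigma_{i+1},\sigma_{i+2}]$ minus a fresh $\omega$. It is independent of $\mathcal F_i$, has mean zero, and equals $-1$ with probability $p/(1+p)$.

Comparing the actual height and the greedy height with $y_{r-1}$ gives, for $i\le\nu$,

$$|Y_i|\le Q(\sigma_{i+1}-)+m_r+m_{r-1}+m_{r-2}+k_{r-1}+k_{r-2}.\tag{12}$$

By (9), the first four terms, summed over $i<\nu$, have mean at most $7M\rho_1t$. Their total thus exceeds $28M$ for at most $\rho_1t/4$ indices on average. With $K=64/\rho_1$, the Cauchy–Schwarz inequality gives

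$$\mathrm E\sum_rm_r\mathbf 1\{k_{r-1}+k_{r-2}>KM\}\le(2M\rho_1t)^{1/2}\Big(\frac{2t}{KM}\Big)^{1/2}=\frac{\rho_1t}4.$$

Hence $|Y_i|\le M':=(28+K)M$ for at least $\rho_1t/2$ indices $i<\nu$ on average.

Let $f$ vanish below $-2M'$, and let $f'$ rise linearly from $0$ to $1$ on $[-2M',2M']$ and equal $1$ afterwards. By convexity, adding $\zeta_{i+1}$ does not decrease the conditional mean of $f$. It increases this mean by at least $c/M$ when $|Y_i|\le M'$. Since $0\le f'\le1$, the correction at $n_{r+1}$ lowers $f$ by at most the right side of (11). Also $f(Y_0)\ge0$, and (1), (9), and (12) give $\mathrm Ef(Y_\nu)\le\varepsilon t+o(t)$.

Sum over $i<\nu$, use (9) and (10), and let $t\to\infty$. We obtain

$$c/M\le CG\varepsilon+CM/G^3.$$

Taking $G$ to be a large constant times $M^{2/3}$ gives $\varepsilon\ge cM^{-5/3}$. Theorem 5 gives the matching upper bound. ■

## V. Performance Evaluation

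The comparisons in this section are analytical.

### *A. Delay near Capacity*

By Theorems 1, 2, 4, and 5, a finite mean waiting time is possible if $\beta^*<1$ and impossible if $\beta^*>1$. Under symmetrical traffic, the total capacity is $1+\sqrt p$ packets per unit time.

**Corollary 1 (Heavy Traffic):** *Fix $p$ and $\rho_2/\rho_1$, and let $\beta^*\uparrow1$. The least $W$ over all strategies is $\Theta((1-\beta^*)^{-3/2})$ if $\rho_{\min}>p\rho_{\max}$, and $\Theta((1-\beta^*)^{-1})$ if $\rho_{\min}<p\rho_{\max}$.*

*Proof:* Every strategy has $\beta\le1$, so the first claim is Theorem 3 with $\varepsilon=1-\beta^*$. For the second, Theorem 4 gives the upper bound. The heavier direction waits at least as long as in an M/D/1 queue of its own. ■

### *B. Timers without Lookahead*

Suppose a strategy inspects only the compatibility of the two oldest waiting packets, with any timers whatever. After each transmission this variable is fresh, so the next transmission carries two packets with probability at most $p$. If $W<\infty$, it follows that $\beta\ge(\rho_1+\rho_2)/(1+p)$. This exceeds $\beta^*$ throughout the balanced regime. For example, with $p=1/4$ and equal rates, such a strategy carries at most $1.25$ packets per unit time, whereas Strategy 2 approaches $1.5$.

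### *C. Which Direction Should Buffer*

The results of [1] suggest giving no buffering time to the node with more traffic. Theorem 4 supports this advice when $\rho_{\min}<p\rho_{\max}$. In the balanced regime, the advice is incompatible with nearly minimal occupancy. By Theorem 3, the heavier direction must wait for order $\varepsilon^{-3/2}$, whatever finite waiting time the lighter direction accepts.

## VI. Conclusion

For first-come first-served full-duplex transmission with independent compatibilities, we determined the order of the optimal occupancy–delay tradeoff for every $p\in(0,1)$ and all positive loads with $\beta^*<1$. Under balanced traffic, the delay is the price of seeing future packets: a mean backlog of $n$ costs order $n^{-2/3}$ in occupancy under the best strategy.

The lower bounds also apply to protocols with less information, whereas the upper bounds assume that the scheduler knows the compatibilities of the waiting packets. We have not determined the leading constants. Our results do not cover reordering of packets, or a fixed finite set of terminals, for which the compatibilities are dependent.

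## Appendix A
## Proof of Lemma 3

Put $h=n^{-1/3}$ and $w=\lceil n^{2/3}\rceil$. We take $c_0\le1-\gamma$. Since $T(u,v)\ge v_2-u_2$, the variable $\Xi$ is then bounded for bounded $n$. We may therefore assume that $h$ is small.

Only points with $v_2\ge0$ matter. Divide them into windows with lowest points $z=(n,kw)$, $k\ge0$. Fix one window, and put $x=\varphi(z)$ and $\hat\theta=\theta+c_1x/(n+|x|)$. For $u\in I$ and $v$ in this window, $|\varphi(v-u)-x|<w$. Taylor's formula gives

$$\hat\ell(v-u)-\ell(v-u)\ge\big(c_1\gamma(1-\gamma)-Cc_1^2\big)\Lambda_n(x)-\frac{c_1|x|w}{n+|x|}.$$

The last fraction is at most $c_1^2\Lambda_n(x)+4n^{1/3}$. Choose $c_1$ small, and then $c_0$ small. By (4), the expression inside the bracket defining $\Xi$ is at most

$$\hat\ell(v-u)-T(u,v)-c\Lambda_n(x)+Cn^{1/3}.$$

Let $\hat H$ be the potential at $\hat\theta$. By (3), $\hat\ell(v-u)-T(u,v)$ is at most $\hat\ell(z)-\hat H(0)+\hat H(z)$ plus two centered walks, one along each window. We have $|\hat\varphi(z)|\le C|x|$ and $z_1+z_2\le C(n+|x|)$. Put $y=h^2|x|$, so that $h\Lambda_n(x)=y^2/(1+hy)$.

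By Hölder's inequality, Lemma 2, and (5), this window contributes at most

$$C\exp\Big(Cy-\frac{cy^2}{1+hy}\Big)\le Ce^{-y}$$

to $\mathrm Ee^{\Xi/3}$. The values of $h^2x$ are spaced at least one apart, so the sum over windows is bounded.

For $\Upsilon$, let $n\ge1$, $z=(n,\lfloor sn\rfloor)$, and $F=H+\ell$. For each $u\in I$, choose $v$ in column $n$ with equality in (3). Then

$$T(u,v)-\ell(v-u)=[F(u)-F(0)]+[F(0)-F(z)]+[F(z)-F(v)].$$

The middle term has mean zero. By Lemma 2, its negative part has mean at most $Cn^{1/3}$, and hence so does its positive part. Apply (5) to the other two terms, with $a=c_0/4$, and then (4). There is a variable $Y\ge0$ with $\mathrm EY\le C$ such that, for all $u\in I$,

$$T(u,v)-\ell(v-u)\le\tfrac{c_0}2\Lambda_n(\varphi(v-u))+n^{1/3}Y.$$

Comparison with the definition of $\Xi$ gives $c_0\Lambda_n(\varphi(v-u))\le2n^{1/3}(Y+\Xi)$. Thus $\Upsilon\le4Y+3\Xi$. ■

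## Appendix B
## Proof of Lemma 4

Let $T^+(u,z)=T(u,(z_1,\max(z_2,u_2)))$. We prove by induction on $n=z_1$ that

$$\mathrm ET^+(0,z)-\ell(z)\le C_1n^{1/3}+C_2\Lambda_n(x),\qquad x=\varphi(z),$$

for all $z_2\in\mathbb Z$. Fix $0<\delta\le p$ so that slopes within $\delta$ of $s$ have parameters within $1$ of $\theta$. The left side is at most $C(n+|x|)$, which settles the cases $n\le3$ and $|x|\ge\delta n$.

Otherwise, let $\hat\theta$ have slope $z_2/n$, so that $|\hat\theta-\theta|\le C|x|/n$. Put $n'=\lfloor n/2\rfloor$. Apply Lemma 3 at $\hat\theta$ with length $n-n'$, and let $v$ be a minimizer for $u=0$ in the definition of $\Upsilon$. With $y=\hat\varphi(v)$, the two parts of that lemma give

$$\mathrm E[T(0,v)-\hat\ell(v)]\le Cn^{1/3},\qquad\mathrm E\Lambda_n(y)\le Cn^{1/3}.$$

By Taylor's formula about $\hat\theta$,

$$\hat\ell(v)-\ell(v)\le C(x^2+|xy|)/n\le C\Lambda_n(x)+C\Lambda_n(y).$$

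Moreover, $\varphi(z-v)=xn'/n-y$, and (4) gives

$$\Lambda_{n'}(xn'/n-y)\le\Lambda_{3n'/4}(xn'/n)+\Lambda_{n'/4}(y)\le\tfrac23\Lambda_n(x)+10\Lambda_n(y).$$

We have $T^+(0,z)\le T(0,v)+T^+(v,z)$, and the columns after $v$ are independent of $v$. The induction hypothesis therefore bounds $\mathrm ET^+(0,z)-\ell(z)$ by

$$(2^{-1/3}C_1+C+CC_2)\,n^{1/3}+(\tfrac23C_2+C)\,\Lambda_n(x).$$

Choosing $C_2$ and then $C_1$ large closes the induction. ■

## Appendix C
## Proof of Lemma 6

(a) Write $R_k(i)=R_k(0,i)$. Then $R_k(0)=k$ and

$$R_k(i)=\max\{R_k(i-1)+\omega(i,R_k(i-1)+1),\ R_{k-1}(i)+1\},$$

with the second entry omitted for $k=0$. The heights $R_k(i-1)$ are distinct. The values of $\omega$ in this recursion are therefore the increments of independent Bernoulli walks $B_0,B_1,\dots$, and

$$R_k(m)=k+\max_{0=i_0\le\dots\le i_{k+1}=m}\ \sum_{j=0}^k\big(B_j(i_{j+1})-B_j(i_j)\big).$$

This functional is familiar from queues in series [19]. In particular, $R_1(L)\ge\max(B_0(L),B_1(L))$, which gives the bound on the mean.

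For $k<L$, divide $[0,L]$ into $k+1$ intervals of length at most $\Delta^2=2L/(k+1)$. The pairs (walk, interval) used by one term of the maximum lie on a staircase of $2k+1$ pairs. There are at most $4^k$ such staircases. The oscillation $O$ of a centered walk on one interval satisfies $\mathrm Ee^{O/\Delta}\le C$. Hence

$$\mathrm P\Big\{\max_{m\le L}(R_k(m)-pm-k)>y\sqrt{2(k+1)L}\Big\}\le(Ce^{-y})^{k+1}.$$

Sum over $k<L$. For $k\ge L$, use $R_k(m)-k\le L$. For deviations below $pm$, use $R_k\ge B_0$.

(b) Take $z=0$ and put $g=G/2$. Divide the columns into consecutive blocks of lengths $L_l=2^l$, $l\ge0$. Put $u_l=L_l/g^2$ and $\eta_l=\eta_*\min(u_l,1/u_l)^{1/4}$, where the absolute constant $\eta_*$ makes $\sum_l\eta_l\le1/9$. Define

$$\xi_l=\sup\big[\,|R_k(v,m')-pm'|-gk-\eta_l(g+|v_2-pv_1|)\big]_+.$$

The supremum is over $k\ge0$, $m'\le L_l$, and $v$ in column $2^l-1$.

We first bound $\mathrm E\xi_l$, dropping the index $l$. For a fixed $v$, part (a) gives

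$$V:=\sup_{k,\ m'\le L}\big(|R_k(v,m')-pm'|-gk\big)\le g(Z\sqrt u+Z^2u).$$

Place a grid of spacing $\lceil\eta g/2\rceil$ in the starting column, centered at the integer nearest $pv_1$. Every starting point lies between two grid points, possibly equal, within distance $\eta g/2$ of it. By monotonicity,

$$\xi\le\sup_{j\in\mathbb Z}\big[V_j-\eta g/2-\eta^2g(|j|-1)_+/2\big]_+,$$

where each $V_j$ is distributed as $V$. Bounding the squared supremum by the sum of the squares gives

$$\mathrm E\xi^2\le C\eta^{-2}g^{-1}\,\mathrm E[V^3;\,V>\eta g/2].$$

For $u\ge1$, this is at most $Cg^2u^{7/2}$. For $u\le1$, the fifteenth moment of $V$ bounds it by $Cg^2u^{15/2}\eta^{-14}\le Cg^2u^4$. In both cases, $\mathrm E\xi_l\le Cgu_l^2=C4^l/g^3$.

Now fix $d$, $k$, and $m\ge1$; note that $X(0,0)=0$. Split an optimal path for $R_k(de_2,m)$ at the block boundaries. By monotonicity, we may successively replace each piece by a highest piece with no more vertical steps. Let $S$ be the sum over the pieces of $|\text{rise}-p\cdot\text{number of columns}|$. Each piece starts within $|d|+S$ of the line $v_2=pv_1$. Therefore

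$$S\le gk+\frac{g+|d|+S}9+\sum_{l:\,2^l\le m}\xi_l.$$

Since $|R_k(de_2,m)-pm|\le S$, it follows that $X(0,m)\le\frac98\sum_l\xi_l\mathbf 1\{m\ge2^l\}$. For a stopping time $m$, the event $\{m\ge2^l\}$ is decided before block $l$ is revealed, so it is independent of $\xi_l$. Thus

$$\mathrm EX(0,m)\le CG^{-3}\sum_l4^l\,\mathrm P(m\ge2^l)\le CG^{-3}\,\mathrm Em^2.\qquad■$$

## References

[1] M. Kobayashi, S. Saruwatari, and T. Watanabe, "Buffering time strategies for wireless full-duplex systems under Poisson traffic," arXiv:1611.04419, 2016.

[2] D. Bharadia, E. McMilin, and S. Katti, "Full duplex radios," in *Proc. ACM SIGCOMM*, 2013.

[3] A. Tang and X. Wang, "A-Duplex: Medium access control for efficient coexistence between full-duplex and half-duplex communications," *IEEE Trans. Wireless Commun.*, vol. 14, no. 10, 2015.

[4] T. Chen, J. Diakonikolas, J. Ghaderi, and G. Zussman, "Hybrid scheduling in heterogeneous half- and full-duplex wireless networks," arXiv:1801.01108, 2018.

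[5] X. He and A. Yener, "On the energy-delay trade-off of a two-way relay network," in *Proc. CISS*, 2008.

[6] E. N. Ciftcioglu, Y. E. Sagduyu, R. A. Berry, and A. Yener, "Cost-delay tradeoffs for two-way relay networks," *IEEE Trans. Wireless Commun.*, vol. 10, 2011.

[7] Y.-P. Hsu, N. Abedini, N. Gautam, A. Sprintson, and S. Shakkottai, "Opportunities for network coding: To wait or not to wait," arXiv:1105.4143, 2011.

[8] Y. Kanoria, "Dynamic spatial matching," arXiv:2105.07329, 2021.

[9] T. Seppäläinen, "Increasing sequences of independent points on the planar lattice," *Ann. Appl. Probab.*, vol. 7, 1997.

[10] V. B. Priezzhev and G. M. Schütz, "Exact solution of the Bernoulli matching model of sequence alignment," *J. Stat. Mech.*, 2008.

[11] A.-L. Basdevant, N. Enriquez, L. Gerin, and J.-B. Gouéré, "Discrete Hammersley's lines with sources and sinks," *ALEA*, vol. 13, 2016.

[12] F. Ciech and N. Georgiou, "Order of the variance in the discrete Hammersley process with boundaries," arXiv:1712.06479, 2017.

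[13] E. M. Rains, "A mean identity for longest increasing subsequence problems," arXiv:math/0004082, 2000.

[14] E. Emrah, C. Janjigian, and T. Seppäläinen, "Right-tail moderate deviations in the exponential last-passage percolation," arXiv:2004.04285, 2020.

[15] M. Balázs, E. Cator, and T. Seppäläinen, "Cube root fluctuations for the corner growth model associated to the exclusion process," *Electron. J. Probab.*, vol. 11, 2006.

[16] F. Ma and S. Karaman, "On sensing, agility, and computation requirements for a data-gathering agile robotic vehicle," arXiv:1704.02075, 2017.

[17] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[18] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, 1970.

[19] P. W. Glynn and W. Whitt, "Departures from many queues in series," *Ann. Appl. Probab.*, vol. 1, 1991.
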